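# KRIGING-BASED SIMULATION-OPTIMIZATION IN HIGH DIMENSION: THE OPTIMAL CONVERGENCE RATE FOR LINEAR BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast simulation-optimization can converge, in terms of the simulation budget, when the dimension $d$ is large. The objective is a sample path of the standardized kriging model with Gaussian correlation on a cube. The model parameters are known, and replications carry independent normal noise of fixed positive variance. For a budget of $bd$ replications, with $d\to\infty$ first, we prove that the best expected objective value attainable by any procedure exceeds $-2\sqrt d$ by an amount of exact order $\sqrt d\,(\log b)^3/b$. The lower bound follows from a linearly contracting error recursion, valid for every procedure, whose perturbation is the kriging variance of the gradient. The upper bound is attained by a kriging-based stochastic recursion that simulates along chords of its own past path.

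## 1 INTRODUCTION

Meta-model based simulation-optimization fits a response surface to noisy simulation output and uses it to decide where to simulate next. Two basic questions are how the error decreases with the total number $W$ of replications, and how these replications should be spent.

Pedrielli and Ng (2015) proposed to answer them by reading kriging-based search as a stochastic recursion, with Efficient Global Optimization (EGO; Jones et al. 1998) as its noise-free analogue. They aimed to apply the theory of Pasupathy et al. (2018), in which linear contraction and suitable geometric growth of the sample size give a location error of order $W^{-1/2}$. At a quadratic minimum this corresponds to the canonical order $W^{-1}$ in the objective value. The program meets two obstacles. The factor $(1-1/k)^{1/d}$ that they take from Bull (2011) tends to one, so it does not give linear contraction. Also, as they point out, kriging depends on the whole history of the search.

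We show that in high dimension there is a linear contraction, that it governs every procedure, and that it determines the optimal rate. Let $f$ be drawn from the kriging model with Gaussian correlation, zero mean and unit variance, and let the noise be independent and normal with fixed positive variance. Theorem 3 states that, as $d\to\infty$ with $b\ge2$ fixed,

$$\inf_{\text{procedures with }W\le bd}\ \frac{\mathbb E f(\hat X)}{\sqrt d}=-2+\Theta\!\left(\frac{(\log b)^3}{b}\right),$$

where $\hat X$ is the returned solution. The canonical order is therefore missed by exactly three logarithmic factors. The level $-2\sqrt d$ is the limit of what linear budgets can reach. It is not the global minimum, whose depth is at least of order $\sqrt{d\log d}$ by Sudakov's inequality.

The optimal rate is attained by a recursion whose sample sizes grow geometrically, up to a polynomial factor, and whose design uses the history at all time scales. If the same recursion, run with sufficiently many iterations, simulates only on a sphere around its current iterate, its error is at least of order $b^{-1/2}$ (Theorem 4).

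Existing rates for kriging with replications, such as those of Wang et al. (2026), concern fixed dimension. Müller et al. (2021) introduced designs that reduce the kriging variance of the gradient. For that method, Wu et al. (2023) prove convergence to stationarity and observe empirically that local solutions are very deep in high dimension. Von Rohr et al. (2026) obtain local regret of order $W^{-1}$, up to logarithms, in fixed dimension under gradient dominance. These results do not compare the attained value with the best possible one. Benning and Döring (2026) show that methods using exact gradients have deterministic high-dimensional limits.

The constant 2 is the counterpart of the algorithmic threshold of spherical spin glasses. The use of orthogonal increments to reach that threshold is due to Subag (2021), and our recursion is close in spirit to the message passing of El Alaoui et al. (2021). Huang and Sellke (2022) prove that Lipschitz algorithms cannot pass it. Our contribution is the rate at which it can be approached from noisy function values, with a lower bound that places no regularity condition on the procedure.

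We also borrow the energy increment argument of Frieze and Kannan (1999), the binary tree of noisy partial sums of Dwork et al. (2010) and Chan et al. (2011), and the randomized gradient estimators of Polyak and Tsybakov (1990) and Flaxman et al. (2005).

Section 2 fixes the notation. Section 3 presents the model and the algorithm. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 NOTATION AND TERMINOLOGY

We write $|x|$ for the Euclidean norm and $P_Y$ for the orthogonal projection onto a subspace $Y$. The letter $C$ denotes an absolute constant that may change from line to line.

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ with all other parameters fixed. An event holds *with high probability* (whp) if its probability tends to one in this limit. All such statements are uniform over procedures.

**Definition 1** (Procedure) A procedure with budget $W$ runs one replication at each of the points $x_1,\dots,x_W\in\mathbb X$ and returns $\hat X\in\mathbb X$. Each choice is a measurable function of the earlier outputs and of an independent random seed.

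Points may be repeated, so Definition 1 covers every rule for allocating replications, including two-stage rules.

**Definition 2** (Optimal error) The *error* of a procedure is $2+d^{-1/2}\,\mathbb E f(\hat X)$. We denote by $\mathcal E_d(b)$ its infimum over procedures with budget at most $bd$.

## 3 PRELIMINARIES

We minimize $f$ over $\mathbb X$ under the following assumptions.

**Assumption 1** $\mathbb X=[-a,a]^d$, where $a>0$ does not depend on $d$.

**Assumption 2** $f$ is a centered Gaussian process on $\mathbb R^d$ with covariance $K(x,y)=e^{-|x-y|^2/2}$.

**Assumption 3** Replication $i$ returns $f(x_i)+\sigma\xi_i$. The $\xi_i$ are independent standard normal variables, independent of $f$, and $\sigma>0$ is fixed and known.

The model on $[0,1]^d$ with correlation $e^{-\theta|x-y|^2}$ and known constant mean and variance takes this form after rescaling, with $a=\sqrt{\theta/2}$.

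### 3.1 Deterministic Structure

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. Put $\phi_x=K(x,\cdot)$, and for a unit vector $\nu$ let $\partial_\nu\phi_x$ represent $h\mapsto\partial_\nu h(x)$. For any center $p$ and orthonormal coordinates $u$ of $x-p$, the functions

$$u^\alpha e^{-|u|^2/2}/\sqrt{\alpha!},\qquad \alpha\in\mathbb N_0^d, \tag{1}$$

form an orthonormal basis of $\mathcal H$ (Steinwart et al. 2006). Expanding in this basis gives $h(x)^2+|\nabla h(x)|^2\le\|h\|^2$ and

$$\left|h(x+w)-e^{-|w|^2/2}\big(h(x)+\nabla h(x)\cdot w\big)\right|\le\|h\|\min(1,|w|^2). \tag{2}$$

The spectral representation $K(x,y)=\mathbb E\,e^{\mathrm i\omega\cdot(x-y)}$, with $\omega\sim\mathcal N(0,I)$, gives

$$\|\partial_\nu\phi_{x+w}-\partial_\nu\phi_x\|\le2\min(1,|w|). \tag{3}$$

For a linear subspace $Y\subset\mathbb R^d$, let $\mathcal V(Y)$ be the closed span of the $\phi_y$ with $y\in Y$. Let $\mathcal J(Y)$ be the closed span of all $\phi_y$ and $\partial_\nu\phi_y$ with $y\in Y$. For any center in $Y$, these spaces are spanned by the functions (1) whose degree in the coordinates orthogonal to $Y$ is zero, respectively at most one. This yields the following fact.

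**Property 1** Let $\psi\in\mathcal V(Y')$ and let $\nu$ range over an orthonormal basis of $Y'^\perp$. The functions $(\nu\cdot x)\psi(x)$ are mutually orthogonal elements of $\mathcal J(Y')$ of norm $\|\psi\|$. If $\psi$ vanishes on a subspace $Y\subset Y'$, they vanish on $Y$ together with their gradients, and so are orthogonal to $\mathcal J(Y)$.

### 3.2 Stochastic Problem

Given the data, $f$ is Gaussian with the kriging predictor $\hat f\in\mathcal H$ as its mean, whether or not the design is adaptive. A value or derivative represented by $h\in\mathcal H$ has conditional variance $\langle h,\Sigma h\rangle$, where $\Sigma=(I+\sigma^{-2}\sum_i\phi_{x_i}\otimes\phi_{x_i})^{-1}$. For every realized design,

$$\langle h,\Sigma h\rangle=\min_{(a_i)}\Big\{\big\|h-\textstyle\sum_ia_i\phi_{x_i}\big\|^2+\sigma^2\sum_ia_i^2\Big\}=\displaystyle\max_{\psi\in\mathcal H}\Big\{2\langle h,\psi\rangle-\|\psi\|^2-\sigma^{-2}\textstyle\sum_i\psi(x_i)^2\Big\}. \tag{4}$$

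Replication $i$ adds $Z_iv_i$ to $\hat f$ and subtracts $v_i\otimes v_i$ from $\Sigma$. Here $v_i\in\mathcal H$ is known before the replication is run, and the standardized prediction errors $Z_i$ are independent standard normal variables. The operator $\sum_iv_i\otimes v_i=I-\Sigma$ is bounded above both by $I$ and by $\sigma^{-2}\sum_i\phi_{x_i}\otimes\phi_{x_i}$.

We group the replications into $L$ *iterations* of $m$ each, so that $W=Lm$. The number $L$ is fixed and $\eta:=m/d\to b/L$. Let $\mathscr F_k$, $\hat f_k$ and $\Sigma_k$ be the information, the predictor and the covariance after iteration $k$. Since $\sum_i v_i\otimes v_i\preceq I$, we have $\|\sum Z_iv_i\|^2\le\sum Z_i^2$ over any set of indices. Hence whp, for all $k$,

$$\|\hat f_k-\hat f_{k-1}\|^2\le2m,\qquad\|\hat f_k\|^2\le2W. \tag{5}$$

For the same reason, $\sup_{k,x}|\hat f_k(x)|/\sqrt d$ is bounded in $L^2$. Since $\mathbb Ef(\hat X)=\mathbb E\hat f(\hat X)$, events of vanishing probability change the error only by $o(1)$.

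The change of the kriging gradient and its average variance are

$$g_k(x)=\frac{\nabla(\hat f_k-\hat f_{k-1})(x)}{\sqrt d},\qquad S_k(x)=\frac{\operatorname{tr}\operatorname{Cov}(\nabla f(x)\mid\mathscr F_k)}d=1-\frac1d\sum_{i\le km}|\nabla v_i(x)|^2 .$$

We have $0\le S_k\le1$, and $\sqrt{S_k}$ is 2-Lipschitz by (3). On the event (5), $|g_k|^2\le2\eta$.

Our algorithm uses the recursion

$$X_0=0,\qquad X_k=X_{k-1}-\gamma_k\,\Pi_k\,g_k(X_{k-1}), \tag{6}$$

where $\Pi_k$ projects onto the orthogonal complement of $X_1,\dots,X_{k-1}$. Its steps are mutually orthogonal.

To describe the design, fix a real even Schwartz function $\zeta$ whose Fourier transform $\hat\zeta(\omega)=\int\zeta(t)e^{\mathrm it\omega}dt$ takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $c_\zeta=\int|\zeta'|$ and $\Lambda=e(1+\sigma^2)(1+16c_\zeta^2)$.

A *probe* is a random design point with a weight $A$, which is used only in the analysis. Each probe uses fresh independent variables: $z$ uniform on the unit sphere, $U$ uniform on $[0,1]$, and $T$ with density $|\zeta'|/c_\zeta$.

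* A *point probe* at $p$ is $p+z$, with $A=1$.
* A *chord probe* from $p$ to $p'$ with bandwidth $\Omega$ is
$$p+U(p'-p)+\frac T\Omega\,\frac{p'-p}{|p'-p|}+z,\qquad A=-c_\zeta\,\Omega\,|p'-p|\operatorname{sign}\zeta'(T).$$

**Algorithm 1: Chord-sampling recursion with $R$ phases**

Set $k=0$ and $X_0=0$. For $r=1,\dots,R$:

1. Set $n=r+6$, $N=2^n$, $\tau=0$ and $p_0=X_k$. Start a new list containing a batch of $\lceil\Lambda n^2Nd\rceil$ point probes at $p_0$.
2. While $\tau<N$:
   * (a) Increase $k$ by one. Remove the first $m$ probes from the list and simulate each once. If the list runs out, complete the iteration with replications at the origin.
   * (b) Compute $X_k$ from (6) with $\gamma_k=(1-2^{-r})^{-1/2}$.
   * (c) If $|X_k-p_\tau|^2\ge2/N$, increase $\tau$ by one and create the *anchor* $p_\tau=X_k$. In that case, let $2^j$ be the largest power of two dividing $\tau$, and append a batch of $\lceil\Lambda n^22^jd\rceil$ chord probes from $p_{\tau-2^j}$ to $p_\tau$ with bandwidth $2\sqrt n$.

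Return $X_k$. If more than $L$ iterations are required, or a point to be simulated or returned lies outside $\mathbb X$, stop and return the origin.

## 4 MAIN RESULTS

We first show that any procedure can be read as a recursion. Lemmas 1–4 hold for design points anywhere in $\mathbb R^d$. The first lemma isolates a small subspace outside which the data favor no direction.

**Lemma 1** Let $X_k$ be any $\mathscr F_k$-measurable points with $X_0=0$. There are $\mathscr F_k$-measurable subspaces $\{0\}=Y_0\subset\dots\subset Y_L$ of dimension $O(d^{1/4})$, with $X_k\in Y_k$, that have the following property. If $Y'\supset Y_k$, $\dim Y'\le\dim Y_k+L$, and $\psi\in\mathcal V(Y')$ vanishes on $Y_k$, then

$$\langle\hat f_k,\psi\rangle^2\le d^{-1/4}\|\hat f_k\|^2\|\psi\|^2,\qquad\sum_{i\le km}\operatorname{dist}(x_i,Y')^2\psi(x_i)^2\le d^{-1/4}W\|\psi\|^2. \tag{7}$$

*Proof.* For $k=0$ there is nothing to prove. For $k\ge1$ consider, with $0/0=0$, the energy

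$$\frac{\|P_{\mathcal V(Y)}\hat f_k\|^2}{\|\hat f_k\|^2}+\frac1W\sum_{i\le km}\|P_{\mathcal J(Y)}\phi_{x_i}\|^2 .$$

It is nondecreasing in $Y$ and lies in $[0,2]$. Start from $Y_{k-1}+\mathbb RX_k$, and adjoin $L$ vectors whenever doing so can raise the energy by more than $d^{-1/4}$. This stops after at most $2d^{1/4}$ extensions, and we let $Y_k$ be the result. The energy is lower semicontinuous in the adjoined vectors. They can therefore be chosen first in a fixed enumeration of rational tuples, which makes $Y_k$ measurable.

The function $\psi$ lies in $\mathcal V(Y')\ominus\mathcal V(Y_k)$, which gives the first inequality. The second follows from Property 1 and Bessel's inequality in $\mathcal J(Y')\ominus\mathcal J(Y_k)$, because $\sum_\nu(\nu\cdot x_i)^2=\operatorname{dist}(x_i,Y')^2$. □

**Lemma 2** Whp the following holds for all $1\le k\le L$, all $y\in Y_{k-1}$ with $|y|\le d$, and all $w\perp Y_{k-1}$. With $\rho=e^{-|w|^2/2}$,

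$$\frac{\hat f_k(y+w)}{\sqrt d}=\rho\left(\frac{\hat f_{k-1}(y)}{\sqrt d}+g_k(y)\cdot w\right)+\mathrm{err}, \tag{8}$$

$$1-S_k(y+w)=\rho^2\left(1-S_{k-1}(y)+|g_k(y)|^2\right)+\mathrm{err}, \tag{9}$$

where $|\mathrm{err}|\le C\sqrt\eta\,(1-\rho+\eta)+o(1)$ uniformly.

*Proof.* Write $\Delta=\hat f_k-\hat f_{k-1}$. We first show that whp, uniformly in $y$,

$$\Delta(y)=o(\sqrt d),\qquad|g_k(y)|^2=S_{k-1}(y)-S_k(y)+o(1). \tag{10}$$

Fix an $\mathscr F_{k-1}$-measurable $y$ and let $l\in\{k-1,k\}$. Given $\mathscr F_l$, the variable $(f-\hat f_l)(y)$ is centered normal with variance at most one. The vector $r_l=\nabla(f-\hat f_l)(y)$ is centered normal, with covariance at most $I$ and of trace $dS_l(y)$. Moreover,

$$|\nabla\Delta(y)|^2=|r_{k-1}|^2-|r_k|^2-2\nabla\Delta(y)\cdot r_k .$$

By normal and chi-square tail bounds, outside an event of probability $Ce^{-\sqrt d/C}$,

$$|\Delta(y)|\le2d^{1/4},\qquad\big||r_l|^2-dS_l(y)\big|\le d^{3/4},\qquad|\nabla\Delta(y)\cdot r_k|\le d^{1/4}|\nabla\Delta(y)|.$$

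The ball of radius $d$ in $Y_{k-1}$ has a $d^{-1}$-net with $\exp(O(d^{1/4}\log d))$ points. A union bound, together with (3) and (5), proves (10).

Next let $Y'=Y_{k-1}+\mathbb Rw$ and $\psi=\phi_{y+w}-\rho\phi_y$. This function belongs to $\mathcal V(Y')$, vanishes on $Y_{k-1}$, and has squared norm $1-\rho^2\le1$. By (5) and (7),

$$\hat f_{k-1}(y+w)=\rho\hat f_{k-1}(y)+o(\sqrt d).$$

Apply (2) to $\Delta$, and use (5), (10) and $\min(1,|w|^2)\le3(1-\rho)$. This gives (8).

For (9), take an orthonormal basis adapted to $Y'$ and write

$$1-S_{k-1}(x)=\frac1d\sum_\nu\|(I-\Sigma_{k-1})^{1/2}\partial_\nu\phi_x\|^2 .$$

The directions in $Y'$ contribute $o(1)$. For the other directions, $\partial_\nu\phi_{y+w}-\rho\,\partial_\nu\phi_y=(\nu\cdot x)\psi$, and (7) gives

$$\sum_{\nu\perp Y'}\|(I-\Sigma_{k-1})^{1/2}(\nu\cdot x)\psi\|^2\le\sigma^{-2}\sum_{i\le(k-1)m}\operatorname{dist}(x_i,Y')^2\psi(x_i)^2=o(d).$$

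Hence $1-S_{k-1}(y+w)=\rho^2(1-S_{k-1}(y))+o(1)$. For each replication $i$ of iteration $k$, (3) and $\|v_i\|\le1$ give

$$\big||\nabla v_i(y+w)|^2-\rho^2|\nabla v_i(y)|^2\big|\le5\min(1,|w|).$$

Sum over these $i$, divide by $d$ and use (10). Since $\eta\min(1,|w|)\le C\sqrt\eta(1-\rho+\eta)$, we obtain (9). □

We now attach a *path* to any point $\hat x$ with $|\hat x|\le d$. Put $c_k=P_{Y_k}\hat x$ for $k<L$ and $c_L=\hat x$, and let

$$w_k=c_k-c_{k-1},\qquad q_k=|c_k|^2,\qquad\rho_k=e^{-|w_k|^2/2}.$$

Then $w_k\perp Y_{k-1}$, and the steps $w_k$ are mutually orthogonal. The path is defined in retrospect, and the procedure need not have visited it.

Call step $k$ *short* if $|w_k|^2\le\sqrt\eta$. Define $\tilde S(q)=S_{k-1}(c_{k-1})$ when $q\in(q_{k-1},q_k]$ for a short step $k$, and $\tilde S(q)=1$ for all other real $q\le q_L$. Finally, set

$$\mathcal R(\hat x)=\frac14\int_{-\infty}^{q_L}e^{-(q_L-q)/2}\,\tilde S(q)\,dq .$$

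**Lemma 3** (Error recursion) If $\eta\le2^{-10}$, then whp, for all $|\hat x|\le d$,

$$2+\hat f_L(\hat x)/\sqrt d\ \ge\ \mathcal R(\hat x)-C(1+b)\sqrt\eta-o(1).$$

*Proof.* Let $E_k=2+\hat f_k(c_k)/\sqrt d-S_k(c_k)/2$, so that $E_0=3/2$. Abbreviate $\rho=\rho_k$, $w=w_k$, $g=g_k(c_{k-1})$ and $S=S_{k-1}(c_{k-1})$. Lemma 2 gives

$$E_k=\rho E_{k-1}+\tfrac12(1-\rho)(3-\rho+\rho S)+\big[\rho\,g\cdot w+\tfrac12\rho^2|g|^2\big]+\mathrm{err}. \tag{11}$$

The second term is at least $(1-\rho)(1+S/2)$. For a short step, the bracket is at least $-|w|^2/2\ge-(1-\rho)(1+\sqrt\eta)$. For any other step, $|g|^2\le2\eta$ and $\rho|w|^2\le2(1-\rho)$ show that the bracket is at least

$$-\sqrt2\,\eta^{1/4}\rho|w|^2\ge-(1-\rho)/2 .$$

In both cases, with $\tilde S_k$ equal to $S$ for a short step and to 1 otherwise,

$$E_k\ge\rho_kE_{k-1}+\tfrac12(1-\rho_k)\tilde S_k-C\sqrt\eta(1-\rho_k+\eta)-o(1).$$

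Iterate this inequality, using $L\eta\to b$ and

$$(1-\rho_k)\prod_{l>k}\rho_l=\frac12\int_{q_{k-1}}^{q_k}e^{-(q_L-q)/2}\,dq .$$

The claim follows because $2+\hat f_L(\hat x)/\sqrt d\ge E_L$. □

Thus the error contracts by the factor $e^{-1/2}$ per unit of $q$, and the gradient variance perturbs it. The next lemma bounds this perturbation from below by means of test functions. We write $\operatorname{av}$ for the average over $\tau=0,\dots,N-1$.

**Lemma 4** Let $N$ be a positive integer with $\sqrt\eta<1/(2N)$, let $d$ be large, and put $\bar Y=Y_{L-1}+\mathbb R\hat x$. Either $\mathcal R(\hat x)\ge1/(14N)$, or there are indices $k_0<\dots<k_N$ with

$$q_{k_0}\ge q_L-1,\qquad\frac1{2N}\le q_{k_{\tau+1}}-q_{k_\tau}\le\frac2N,$$

for which the following holds. Call the iterations $k_\tau<k\le k_{\tau+1}$ *cell* $\tau$. If $H_\tau\in\mathcal V(\bar Y)$ and $H_\tau(c_{k-1})\ge\beta_\tau\ge0$ for all $k$ in cell $\tau$, then

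$$\mathcal R(\hat x)\ge\frac{(\operatorname{av}\beta_\tau)^2}{56\operatorname{av}(\|H_\tau\|^2+\Gamma_\tau)},\qquad\Gamma_\tau=\frac1{\sigma^2d}\sum_{i\le k_{\tau+1}m}\operatorname{dist}(x_i,\bar Y)^2H_\tau(x_i)^2. \tag{12}$$

*Proof.* If $q_L<1$, then $\mathcal R\ge e^{-1/2}/2$. Otherwise $\mathcal R\ge\frac17\int_{q_L-1}^{q_L}\tilde S$. If some step covers a length of at least $1/(2N)$ in this window, that step is not short, and the first alternative holds.

In the remaining case, let $k_\tau$ be the least $k$ with $q_k\ge q_L-1+\tau/N$. The spacing bounds follow. With $s_\tau$ the minimum of $S_{k-1}(c_{k-1})$ over cell $\tau$, we get $\mathcal R\ge\frac1{14}\operatorname{av}s_\tau$.

Let $\nu$ range over an orthonormal basis of $\bar Y^\perp$, which has at least $d/2$ elements. In the maximum in (4), take $h=\partial_\nu\phi_{c_{k-1}}$ and $\psi=\lambda(\nu\cdot x)H_\tau$ with $\lambda\geq0$. Then $\langle h,\psi\rangle=\lambda H_\tau(c_{k-1})$. Summing over $\nu$ and using Property 1 gives

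$$s_\tau\ge\lambda\beta_\tau-\lambda^2(\|H_\tau\|^2+\Gamma_\tau).$$

Average over $\tau$ and maximize over $\lambda$. □

**Theorem 1** (Lower bound for all procedures) Under Assumptions 1–3 there are $c_\sigma>0$ and $b_0$, depending only on $\sigma$, such that for $b\ge b_0$,

$$\liminf_{d\to\infty}\mathcal E_d(b)\ge c_\sigma\frac{(\log b)^3}b .$$

*Proof.* Take $m=\lceil bd/L\rceil$, adding unused replications if necessary, and apply Lemma 1 with all $X_k=0$. Let $n=\lfloor c_0\log b\rfloor$ for a small absolute constant $c_0$, let $N=4^n$, and let $L$ be large. We bound $\mathcal R(\hat X)$. Since $N\le\sqrt b$ for small $c_0$, the first alternative of Lemma 4 already gives more than is claimed. Assume the second.

*Step 1: test functions.* For $0\le j<n$, let $I_j(\tau)$ be the left half of the dyadic interval of $2^{j+1}$ integers that contains $\tau$. For such an interval $I=[\tau_1,\tau_2)$, define

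$$\ell_I=|c_{k_{\tau_2}}-c_{k_{\tau_1}}|^2,\qquad\nu_I=\frac{c_{k_{\tau_2}}-c_{k_{\tau_1}}}{\sqrt{\ell_I}},\qquad u_I(x)=\nu_I\cdot x .$$

Then $2^j/(2N)\le\ell_I\le2^{j+1}/N$. The point $p=c_{k_0}$ is orthogonal to every $\nu_I$. For $I=I_j(\tau)$ put

$$t_I=\sum_{j'=j}^{n-1}u_{I_{j'}(\tau)}^2,\qquad\psi_I(x)=u_I(x)\,\chi(t_I(x))\,e^{-|x-p|^2/2},\qquad\chi(t)=\frac{\sin^2\sqrt{nt}}{nt}.$$

These functions depend on $\tau$ only through $I$. Let $\mathcal D_\tau$ consist of those $I_j(\tau)$, $j<n$, for which binary digit $j$ of $\tau$ is one. They all lie to the left of $\tau$. Set

$$H_\tau=\sum_{I\in\mathcal D_\tau}\ell_I^{-1/2}\psi_I .$$

Let $k$ be in cell $\tau$ and $I\in\mathcal D_\tau$. Orthogonality of the steps gives $u_I(c_{k-1})=\sqrt{\ell_I}$, $t_I(c_{k-1})\le2^{1-n}$ and $|c_{k-1}-p|\le1$. For large $n$ we may therefore take $\beta_\tau=|\mathcal D_\tau|/2$, and then $\operatorname{av}\beta_\tau=n/4$.

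*Step 2: norms.* For fixed $\tau$, any two intervals $I_j(\tau)$ are nested or disjoint, so

$$|\nu_{I_j(\tau)}\cdot\nu_{I_{j'}(\tau)}|\le2\cdot2^{-|j-j'|/2}.$$

Hence $t_I$ is a nonnegative quadratic form in $x-p$, of rank at most $n$, with eigenvalues at most 12. Diagonalizing it and using (1),

$$\big\|t_I^{\,l}e^{-|x-p|^2/2}\big\|^2\le12^{2l}\sum_{\alpha\in\mathbb N_0^n,\ |\alpha|=l}\Big(\frac{l!}{\alpha!}\Big)^2(2\alpha)!\le12^{2l}(l!)^2\,4^l\,2^{n+l}.$$

Multiplying by $u_I$ increases this norm by a factor of at most $\sqrt{2l+1}$. The coefficient of $t^l$ in $\chi$ has modulus $2(4n)^l/(2l+2)!\le(4n)^l/(l!)^2$. Therefore $\psi_I\in\mathcal V(\bar Y)$ and

$$\|\psi_I\|\le2^{n/2}\sum_{l\geq0}\frac{(Cn)^l}{l!}\le e^{Cn}.$$

It follows that $\|H_\tau\|^2\le e^{Cn}\le\sqrt b$ when $c_0$ is small enough.

*Step 3: replications run before an interval begins.* Let $I=[\tau_1,\tau_2)$, $k=k_{\tau_1}$ and $Y'=Y_k+\operatorname{span}(w_{k+1},\dots,w_L)$. This subspace contains the whole path and is contained in $\bar Y$. We have $\psi_I\in\mathcal V(Y')$, and $\psi_I$ vanishes on $Y_k$ because $\nu_I\perp Y_k$. By (7),

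$$\sum_{i\le k_{\tau_1}m}\operatorname{dist}(x_i,\bar Y)^2\psi_I(x_i)^2=o(d). \tag{13}$$

*Step 4: the other replications.* Let $x$ be simulated in cell $\tau'$. It enters $\Gamma_\tau$ only for $\tau\ge\tau'$. A term $I=I_j(\tau)$ of $H_\tau(x)$ that is not covered by (13) has $\min I\le\tau'\le\tau$, and hence $I=I_j(\tau')$.

Let $H'_\tau(x)$ be the sum of these terms, and write $\psi_j,t_j$ for the functions attached to $I_j(\tau')$. That interval belongs to $\mathcal D_\tau$ for exactly $2^j$ values of $\tau$. Expanding the square gives

$$\frac1N\sum_{\tau\ge\tau'}H'_\tau(x)^2\le2\sum_{j,j'}2^{-|j-j'|/2}|\psi_j(x)\psi_{j'}(x)|\le12\sum_j\psi_j(x)^2 .$$

With $t_n=0$, the last sum is bounded by a lower Riemann sum of a decreasing function:

$$e^{|x-p|^2}\sum_j\psi_j(x)^2=\sum_j(t_j-t_{j+1})\chi(t_j)^2\le\int_0^\infty\min\big(1,(nt)^{-2}\big)\,dt=\frac2n .$$

Also $\operatorname{dist}(x,\bar Y)^2e^{-|x-p|^2}\le1$, since $p\in\bar Y$. Combining these bounds with (13) and the inequality $(s+t)^2\le2s^2+2t^2$,

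$$\operatorname{av}\Gamma_\tau\le\frac{48\,b}{\sigma^2n}+o(1).$$

*Step 5: conclusion.* For large $b$ and then large $d$, (12) gives

$$\mathcal R(\hat X)\ge\frac{(n/4)^2}{56\big(\sqrt b+49\,b/(\sigma^2n)\big)}\ge c_\sigma\frac{(\log b)^3}b .$$

Apply Lemma 3, take expectations, and let $d\to\infty$. The remaining term $C(1+b)\sqrt{b/L}$ vanishes as $L\to\infty$. □

We turn to Algorithm 1. Until the end of the proof of Theorem 2, we run it in $\mathbb R^d$ and ignore the boundary of $\mathbb X$.

**Lemma 5** Suppose that $4\eta\le2^{-R-5}$. Whp, whenever the list is empty after step (a) of an iteration $k$ in phase $r$, the current anchor satisfies $S_k(p_\tau)\le2^{-r}/8$.

*Proof.* On the event (5), each step has squared length at most $4\eta\le2/N$. By orthogonality, a chord spanning $2^j$ anchor increments then has squared length at most $2^{j+2}/N$. This bound can be checked when a batch is created, so we may restrict attention to batches that satisfy it.

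The binary expansion of $\tau<N$ joins $p_0$ to $p_\tau$ by at most $n$ of the chords in step (c). Let $B$ range over their batches and the point batch at $p_0$. All of these have been simulated. The weights in a batch have a common modulus $A_B$. Define

$$G_B=\frac{\sqrt e\,d}{|B|}\sum_{i\in B}A_i\,z_i\,\phi_{x_i}\in\mathcal H^d,\qquad V_B=\frac{e\,d\,A_B^2}{|B|}.$$

The batch sizes and the choice of $\Lambda$ give $(1+\sigma^2)\sum_BV_B\le1/N$. The minimum in (4), applied to each coordinate of the gradient, gives

$$S_k(p_\tau)\le\frac1d\Big\|\nabla\phi_{p_\tau}-\sum_BG_B\Big\|^2+\sigma^2\sum_BV_B. \tag{14}$$

Write $G_B=\bar G_B+D_B$, where $\bar G_B$ is the conditional mean given everything that precedes the creation of $B$.

*The means.* Let $z,z'$ be independent and uniform on the sphere. In the basis (1) centered at $y$, the degree-one part of $\sqrt e\,d\,\mathbb E[z\,\phi_{y+z}]$ is $\nabla\phi_y$. The remainder has squared norm

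$$d^2\sum_{l\ne1}\frac{\mathbb E(z\cdot z')^{l+1}}{l!}=O(1).$$

For a chord of length $s$, integration by parts gives

$$\mathbb E\big[Ae^{\mathrm i\omega(sU+T/\Omega)}\big]=(e^{\mathrm is\omega}-1)\,\hat\zeta(\omega/\Omega).$$

By the spectral representation, each direction orthogonal to the chord contributes a squared bias of at most $4\Pr\{|\mathcal N(0,1)|>\Omega\}\le4e^{-2n}$. The direction of the chord contributes $O(1)$. Thus

$$\|\bar G_B-(\nabla\phi_{p'}-\nabla\phi_p)\|\le2e^{-n}\sqrt d+O(1).$$

The chords telescope. Since $n\ge7$,

$$\frac1d\Big\|\nabla\phi_{p_\tau}-\sum_B\bar G_B\Big\|^2\le4n^2e^{-2n}+o(1)\le\frac1N+o(1).$$

*The fluctuations.* Conditionally on its past, $D_B$ is a sum of $O(d)$ independent centered terms of norm $O(1)$. The covariance operator of each term has Hilbert–Schmidt norm $O(d^{-1/2})$, because $\mathbb E(z\cdot z')^2=1/d$. Hence $\|D_B\|^2$ has conditional mean at most $dV_B$ and conditional variance $O(d)$. For an earlier batch $B'$, the same bound gives $\mathbb E\langle D_B,D_{B'}\rangle^2=O(d^{3/2})$.

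The number of batches does not depend on $d$. By Chebyshev's inequality, whp and simultaneously for all anchors,

$$\Big\|\sum_BD_B\Big\|^2\le d\sum_BV_B+o(d).$$

Substituting in (14) gives $S_k(p_\tau)\le4/N+o(1)\le8/N=2^{-r}/8$. □

**Theorem 2** (Convergence rate of Algorithm 1) Let Assumptions 1–3 hold. Let $R$ be the largest integer with $8\Lambda(R+6)^32^{R+6}\le b$, and suppose that $R\ge1$. If $L$ is large enough in terms of $b$ and $\sigma$, then Algorithm 1 with $m=\lfloor bd/L\rfloor$ satisfies

$$\limsup_{d\to\infty}\Big(2+\frac{\mathbb Ef(\hat X)}{\sqrt d}\Big)\le11\cdot2^{-R}\le C_\sigma\frac{(\log b)^3}b,$$

where $C_\sigma$ depends only on $\sigma$.

*Proof.* Apply Lemma 1 to the iterates $X_k$. Given $\mathscr F_{k-1}$, the vector $\sqrt d\,g_k(X_{k-1})$ is centered with covariance at most $I$. Since $\dim Y_{k-1}=O(d^{1/4})$, whp

$$|P_{Y_{k-1}}g_k(X_{k-1})|=o(1)\quad\text{and hence}\quad|P_{Y_{k-1}}(X_k-X_{k-1})|=o(1). \tag{15}$$

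The functions $\hat f_k/\sqrt d$ and $S_k$ are $O(1)$-Lipschitz on the event (5). So (8) and (9) apply with $y=X_{k-1}$ and $w=X_k-X_{k-1}$.

In phase $r$, put $\varepsilon=2^{-r}$, $\delta=|w|^2\le4\eta$ and $\rho=e^{-\delta/2}$. By (6) and (15),

$$g_k\cdot w=-\sqrt{1-\varepsilon}\,\delta,\qquad|g_k|^2=(1-\varepsilon)\delta+o(1).$$

Let $M_k=2+\hat f_k(X_k)/\sqrt d$. Using $\rho^2\delta\le1-\rho^2$ and $\rho\delta\ge2(1-\rho)-\delta^2/2$, we obtain

$$S_k(X_k)\ge\rho^2S_{k-1}(X_{k-1})+(1-\rho^2)\varepsilon-C\eta^{3/2}-o(1), \tag{16}$$

$$M_k\le\rho M_{k-1}+2(1-\rho)\varepsilon+C\eta^{3/2}+o(1). \tag{17}$$

The error terms add up to at most $Cb\sqrt\eta+o(1)$. Choose $L>2^{R+9}$ so large that, for large $d$, this sum is below $2^{-R}/4$ and Lemma 5 applies.

*The algorithm finishes.* We have $S_0=1$, and $\varepsilon$ is nonincreasing along the run. Hence (16) gives $S_k(X_k)\ge3\varepsilon/4$ throughout. Suppose that an iteration empties the list and creates no anchor. Lemma 5 and the Lipschitz bound on $\sqrt{S_k}$ would give

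$$S_k(X_k)\le2S_k(p_\tau)+8|X_k-p_\tau|^2\le\varepsilon/4+16/N=\varepsilon/2,$$

a contradiction. So every iteration either uses $m$ listed probes or creates an anchor.

Phase $r$ lists at most $\Lambda n^2Nd\,(2+n/2)+N+1\le\Lambda n^3Nd$ probes. All phases together therefore list at most $bd/4$ probes, which fill at most $L/2$ iterations. Step (c) creates fewer than $2^{R+7}<L/4$ anchors. Thus whp all phases end within $L$ iterations.

*The value reached.* In each phase the squared steps add up to at least 2, so the product of the factors $\rho$ is at most $e^{-1}$. By (17), the final value of $M_k$ is at most

$$2e^{-R}+2\sum_{r=1}^R2^{-r}e^{-(R-r)}+\frac{2^{-R}}4\le11\cdot2^{-R}.$$

*Feasibility.* The iterates have norm $O(1)$ whp, and $T$ has finite moments of all orders. So whp all $O(d)$ points used have norm at most $d^{1/4}$. The unconstrained algorithm is equivariant under rotations, so each of these points has a rotation-invariant law. The probability that a given one has norm at most $d^{1/4}$ and lies outside $[-a,a]^d$ is at most $2d\,e^{-a^2\sqrt d/2}$. Hence whp the boundary never stops the algorithm.

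Taking expectations proves the first inequality. The second follows from the maximality of $R$. □

**Theorem 3** (Optimal rate) Under Assumptions 1–3 there are constants $0<c_\sigma\le C_\sigma<\infty$, depending only on $\sigma$, such that for every $b\ge2$,

$$c_\sigma\frac{(\log b)^3}b\le\liminf_{d\to\infty}\mathcal E_d(b)\le\limsup_{d\to\infty}\mathcal E_d(b)\le C_\sigma\frac{(\log b)^3}b .$$

*Proof.* For large $b$, combine Theorems 1 and 2. For the remaining $b$, adjust the constants, using that $\mathcal E_d(b)$ is nonincreasing in $b$ and at most 2. □

Equivalently, in the limit $d\to\infty$, a small error $\varepsilon$ costs $\Theta(\varepsilon^{-1}\log^3(1/\varepsilon))$ replications per dimension.

Theorem 3 extends to heteroscedastic normal noise whose known variance lies between positive constants $\sigma_-^2$ and $\sigma_+^2$. Indeed, by adding independent noise one can produce such output from output of variance $\sigma_-^2$, and output of variance $\sigma_+^2$ from it.

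The last result shows that tuning the gains in (6) cannot replace the use of the past path in the design.

**Theorem 4** (Sampling at the current iterate) Let Assumptions 2–3 hold and let $b\ge2$. Run (6) in $\mathbb R^d$ for $L$ iterations, with $m=\lfloor bd/L\rfloor$ and any adapted gains $\gamma_k\in[0,2]$. Suppose that each replication of iteration $k$ is placed at $X_{k-1}+z$, with fresh $z$ uniform on a sphere of fixed radius. There is $c'_\sigma>0$, depending only on $\sigma$, such that for all sufficiently large $L$,

$$\liminf_{d\to\infty}\Big(2+\frac{\mathbb Ef(X_L)}{\sqrt d}\Big)\ge\frac{c'_\sigma}{\sqrt b}.$$

*Proof.* The estimate (15) holds for these gains. Hence the path of $X_L$ satisfies $c_k=X_k+o(1)$ whp.

Apply Lemma 4 with $N=\lceil\sqrt b\rceil$. Its first alternative gives the required order. In the second, use the notation of the proof of Theorem 1 and take $H_0=0$ and

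$$H_\tau=\ell_I^{-1/2}u_I\,e^{-|x-p|^2/2},\qquad I=[\tau-1,\tau),\quad\tau\ge1.$$

Then $\|H_\tau\|^2\le2N$, and we may take $\beta_\tau=1/2$ for $\tau\ge1$. As in (13), the replications before cell $\tau-1$ contribute $o(1)$ to $\Gamma_\tau$. A replication in an iteration $k$ of cell $\tau-1$ or $\tau$ satisfies

$$\frac{u_I(x_i)^2}{\ell_I}\le2+o(1)+4N(\nu_I\cdot z_i)^2,$$

because $u_I(c_{k-1})^2\le\ell_I$. The matrix $\sum_iz_iz_i^{T}$ has expected squared Frobenius norm $O(d)$. Hence whp $\sum_i(\nu\cdot z_i)^2=o(d)$, uniformly over unit vectors $\nu$. It follows that

$$\operatorname{av}\Gamma_\tau\le\frac{4b}{\sigma^2N}+o(1).$$

Now (12) gives $\mathcal R(X_L)\ge2c'_\sigma/\sqrt b$ for a suitable $c'_\sigma>0$. Lemma 3 completes the proof for large $L$. □

## 5 CONCLUSIONS

For the Gaussian correlation model with known parameters, in the limit of large dimension, the stochastic recursion perspective of Pedrielli and Ng (2015) applies to every procedure with a linear budget. The contraction takes place along the path traced by projections of the returned solution, and the perturbation is the kriging variance of the gradient. This reduces the convergence rate to a design problem, whose answer is of order $(\log b)^3/b$.

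In Algorithm 1, two logarithms come from maintaining the gradient over all time scales of the path. The third comes from estimating the change of the gradient along a chord with negligible bias. Theorem 1 shows that no procedure avoids any of the three.

The results are asymptotic in $d$, and the constants have not been optimized. The sharp constant, the regime in which $b$ grows with $d$, and the case of estimated parameters remain open. We also do not know whether a criterion based on expected improvement can attain the optimal rate.

## REFERENCES

Benning, F., and L. Döring. 2026. "Gradient Span Algorithms Make Predictable Progress in High Dimension". *Journal of Machine Learning Research* 27. arXiv:2410.09973.

Bull, A. D. 2011. "Convergence Rates of Efficient Global Optimization Algorithms". *Journal of Machine Learning Research* 12:2879–2904.

Chan, T.-H. H., E. Shi, and D. Song. 2011. "Private and Continual Release of Statistics". *ACM Transactions on Information and System Security* 14 (3).

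Dwork, C., M. Naor, T. Pitassi, and G. N. Rothblum. 2010. "Differential Privacy under Continual Observation". In *Proceedings of the 42nd ACM Symposium on Theory of Computing*.

El Alaoui, A., A. Montanari, and M. Sellke. 2021. "Optimization of Mean-Field Spin Glasses". *Annals of Probability* 49 (6).

Flaxman, A. D., A. T. Kalai, and H. B. McMahan. 2005. "Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient". In *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms*.

Frieze, A., and R. Kannan. 1999. "Quick Approximation to Matrices and Applications". *Combinatorica* 19 (2): 175–220.

Huang, B., and M. Sellke. 2022. "Tight Lipschitz Hardness for Optimizing Mean Field Spin Glasses". In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

Jones, D. R., M. Schonlau, and W. J. Welch. 1998. "Efficient Global Optimization of Expensive Black-Box Functions". *Journal of Global Optimization* 13 (4): 455–492.

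Müller, S., A. von Rohr, and S. Trimpe. 2021. "Local Policy Search with Bayesian Optimization". In *Advances in Neural Information Processing Systems* 34. arXiv:2106.11899.

Pasupathy, R., P. Glynn, S. Ghosh, and F. S. Hashemi. 2018. "On Sampling Rates in Simulation-Based Recursions". *SIAM Journal on Optimization* 28 (1): 45–73.

Pedrielli, G., and S. H. Ng. 2015. "Kriging-Based Simulation-Optimization: A Stochastic Recursion Perspective". In *Proceedings of the 2015 Winter Simulation Conference*.

Polyak, B. T., and A. B. Tsybakov. 1990. "Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization". *Problems of Information Transmission* 26 (2).

Steinwart, I., D. Hush, and C. Scovel. 2006. "An Explicit Description of the Reproducing Kernel Hilbert Spaces of Gaussian RBF Kernels". *IEEE Transactions on Information Theory* 52 (10): 4635–4643.

Subag, E. 2021. "Following the Ground States of Full-RSB Spherical Spin Glasses". *Communications on Pure and Applied Mathematics* 74 (5).

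von Rohr, A., C. Vernade, and C. Fiedler. 2026. "A Frequentist Analysis of Convergence and Regret in Local Bayesian Optimization". arXiv:2612.31563.

Wang, S., J. Xia, H. Wang, and S. H. Ng. 2026. "Principled Design of Expected Improvement for Continuous Simulation Optimization". arXiv:2610.18434.

Wu, K., K. Kim, R. Garnett, and J. R. Gardner. 2023. "The Behavior and Convergence of Local Bayesian Optimization". In *Advances in Neural Information Processing Systems* 36. arXiv:2305.15572.
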